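# A curse of dimensionality for B-stationary points of bilevel problems with a strongly convex follower and bounded second derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalty trust-region method of El-Sobky and Abo-Elnaga seeks Fritz John points of the Karush-Kuhn-Tucker reformulation of a bilevel problem. Its analysis assumes twice differentiable data, bounds on derivatives, and no linear independence condition. We show that, under hypotheses of this kind, stationarity for the bilevel problem itself has exponential worst-case cost. With $n_1\ge3$ leader variables and small $\epsilon$, every randomized algorithm needs $(c/\epsilon)^{(n_1-2)/4}$ evaluations to come within distance one of a point where the rate of feasible descent is at most $\epsilon$. In our examples the leader's objective is linear, and the follower projects a fixed point onto the intersection of five half-planes in $\mathbb R^2$. Slater's condition holds uniformly, and the first and second derivatives of the data are bounded by an absolute constant. The exponent is optimal up to a constant factor. The dependence on $n_1$ disappears if the second derivatives of the follower's data have any prescribed modulus of continuity.

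**Key Words:** Nonlinear bilevel optimization; Lower bound; Evaluation complexity; Slater's condition; Trust-region.

**MSC 2020:** 90C30, 90C60, 90C33, 65K05.

## 1 Introduction

In a nonlinear bilevel optimization (NBLO) problem, a leader chooses $x\in\mathbb R^{n_1}$ and a follower answers with an optimal $y\in\mathbb R^{n_2}$. We study the problem

$$\begin{array}{ll}\min_{x,y} & f_u(x,y)\\ \text{subject to} & g_u(x)\le0,\\ & y\in\arg\min_{y'}\{f_l(x,y'):\ g_l(x,y')\le0\},\end{array}\tag{1.1}$$

where $g_l$ has $m_2$ components. The follower will always be strongly convex, with a unique response $y(x)$. The leader therefore minimizes $\Phi(x)=f_u(x,y(x))$ over $X=\{x:g_u(x)\le0\}$.

Substituting the follower's Karush-Kuhn-Tucker (KKT) conditions gives

$$\begin{array}{ll}\min_{x,y,\lambda} & f_u(x,y)\\ \text{subject to} & g_u(x)\le0,\quad \nabla_yf_l(x,y)+\nabla_yg_l(x,y)\lambda=0,\\ & g_l(x,y)\le0,\quad\lambda\ge0,\quad\lambda_jg_{l_j}(x,y)=0\ \text{ for all }j.\end{array}\tag{1.2}$$

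El-Sobky and Abo-Elnaga [6] apply a trust-region method to a quadratic penalty function for (1.2). They describe its limit points through Fritz John conditions, and they do not require linearly independent constraint gradients. This generality matters, because failure of linear independence in the follower's problem can persist under perturbation [8]. However, even a local minimizer of (1.2) need not be a local minimizer of (1.1) [3]. We ask whether a better method could reach stationary points of (1.1) efficiently under such hypotheses.

The answer is negative. Call $x$ $\epsilon$-stationary if the leader's objective cannot be decreased from $(x,y(x))$ at a rate above $\epsilon$ within the feasible set of (1.1). This is an approximate form of B-stationarity. Assume strong convexity, a uniform Slater condition, and fixed, sufficiently large bounds on the data and their first two derivatives. For $n_1\ge 3$ and small $\epsilon$, Theorems 3.1 and 3.2 place the worst-case number of evaluations needed to come within distance one of such a point between

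$$(c/\epsilon)^{(n_1-2)/4}\qquad\text{and}\qquad(C/\epsilon)^{3n_1+4}.$$

The upper bound comes from exhaustive search. The lower bound needs only $n_2=2$ and $m_2=5$.

Several neighbouring tasks have polynomial bounds. These include stationary points for strongly convex followers with no constraints [7] or with linear equalities [9], and Goldstein stationary points for jointly linear inequalities [9]. They also include approximate KKT points of a reformulation under Slater's condition [13], and near-stationary points of a convex Lipschitz function composed with a smooth map [5]. Lower bounds for unconstrained strongly convex followers are polynomial [1]. The intractability result in [2] concerns zero-respecting algorithms and followers that are not strongly convex.

The closest earlier result is the exponential lower bound of Kornowski and Shamir [10] for approaching stationary points of a black-box Lipschitz function. It does not apply here, since our algorithms see smooth data and know how the nonsmoothness arises. We take two ideas from [10]: a descent channel that is hard to hit in high dimension, and an entrance that can be located only by a long one-dimensional search. We also use nearly parallel constraints, as in Robinson's example of a non-Lipschitz solution map [12].

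The new difficulty is that our follower degenerates on a whole hyperplane, so descent must be possible from every point of that hyperplane. We achieve this with a cascade of periodic channels of exponentially small density.

Section 2 describes the example, and Section 3 proves the bounds. Section 4 applies them to the method of [6], and Section 5 lists what remains open.

Unmarked norms are Euclidean norms or the induced operator norms, and $a_+=\max\{a,0\}$. In statements about the example, $c$ and $C$ are positive absolute constants. In the upper bounds they may depend on the constants $M$ and $R$ of Section 3.1.

## 2 Description of the Example

Let $n_1\ge3$ and $d=\lfloor(n_1-1)/2\rfloor$. Write $x=(t,w^0,w^1)$, with $t\in\mathbb R$ and $w^0,w^1\in\mathbb R^d$. If $n_1$ is even, one more coordinate is left unused. The example depends on a period $N\ge56$, an integer $J\ge1$, and shifts $\xi_0,\dots,\xi_{J-1}\in[0,N]^d$.

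Fix a $C^\infty$ function $\gamma$ with $\gamma=0$ on $(-\infty,0]$, $\gamma=1$ on $[1,\infty)$, and $0<\gamma'\le2$ on $(0,1)$.

### 2.1 How to prescribe the follower's response

Given four functions $W_{ab}:\mathbb R^{n_1}\to[-1,1]$, where $a,b\in\{1,2\}$, consider

$$\begin{array}{ll}\min_{x,y} & y_2\\ \text{subject to} & -1\le t\le1,\\ \quad\min_y & \frac12(y_1-2)^2+\frac12y_2^2\\ \quad\text{subject to} & y_1-ty_2\le0,\\ & y_1+ty_2\le2t^2W_{ab}(x),\qquad a,b\in\{1,2\}.\end{array}\tag{2.1}$$

We will see that $\Phi(x)=t\min_{a,b}W_{ab}(x)$. Because of the factor $t^2$, the functions $W_{ab}$ may oscillate on the length scale $t$ while the data keep bounded second derivatives.

### 2.2 How to hide one channel

Put
$$k(s)=\int_0^s\big[1-(1-1/N)\gamma(\sigma-14)\big]\,d\sigma .$$
Let $\varphi$ be the $N$-periodic function given on $[0,N]$ by
$$\varphi(s)=\gamma(s)k(s)+(1-\gamma(s))k(s+N).$$
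Then $\varphi$ is $C^\infty$, $0\le\varphi\le16$, and

$$\varphi(s)=s\ \text{ on }[1,14],\qquad\varphi\ge14\ \text{ on }[14,N],\qquad\varphi'\ge1/N\ \text{ on }[1,N].\tag{2.2}$$

Moreover, $|\varphi'|,|\varphi''|\le L$ for an absolute constant $L\ge1$.

Set $\varphi_1(s)=\varphi(s)$ and $\varphi_2(s)=\varphi(3-s)$. For $0\le j<J$ and $a\in\{1,2\}$, define

$$q_{j,a}(x)=\frac1d\sum_{i=1}^d\varphi_a\Big(\xi_{j,i}+\frac{e^j\sqrt d}{L}\,w_i^{\,j\bmod2}\Big),\qquad u_j=\min\{q_{j,1},q_{j,2}\}.\tag{2.3}$$

We call the arguments of $\varphi_a$ in (2.3) the phases of level $j$, and the set $\{u_j\le5\}$ its channel. For the last level we put $q_{J,1}=q_{J,2}=u_J=0$.

### 2.3 How to join the channels

Let $p(u)=\gamma(u-5)$. For $(\tau,u,v)\in[0,1]\times[0,16]^2$, write $s=\gamma(\tau)$ and define

$$h(\tau,u,v)=2(1-s)p(u)+2sp(v)-1+\frac{s(1-s)}{30}\Big[(1-p(u))v+(1-p(v))u\Big].\tag{2.4}$$

Let $q_j^{ab}$ denote $q_{j,a}$ for even $j$ and $q_{j,b}$ for odd $j$. The example is Problem (2.1) with

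$$W_{ab}(x)=\begin{cases}2p(q_0^{ab})-1, & t\ge1,\\ h\big(-\ln t-j,\ q_j^{ab},\ q_{j+1}^{ab}\big), & e^{-j-1}\le t\le e^{-j},\quad0\le j<J,\\ -1, & t\le e^{-J}.\end{cases}\tag{2.5}$$

At $t=e^{-j}$, both adjacent formulas agree with $2p(q_j^{ab})-1$ to infinite order. Hence $W_{ab}$ is $C^\infty$.

At most points $\Phi(x)=|t|$, so the hyperplane $t=0$ appears to be optimal. In fact, descent continues from this hyperplane through the channels of levels $J-1,\dots,0$, and ends only at $t=1$.

## 3 Complexity Analysis

### 3.1 Assumptions

We assume that $X$ is a closed convex set that contains the origin and is known to the algorithm. For constants $M,R\ge1$, we require the following.

**[A₁]** For $x\in X$, the function $f_l(x,\cdot)$ is strongly convex with modulus $1$, and each $g_{l_j}(x,\cdot)$ is convex.

**[A₂]** For $x\in X$, we have $\|y(x)\|\le R$, and there is a point $\hat y$ with $\|\hat y\|\le R$ and $g_{l_j}(x,\hat y)\le-1$ for all $j$.

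**[A₃]** The functions $f_u$, $f_l$ and $g_{l_j}$ are $C^2$. On $\Omega=X\times\{\|y\|\le R+1\}$, their values, gradients and Hessians are bounded by $M$.

**Definition 3.1** *(Stationarity).* A point $x\in X$ is $\epsilon$-stationary if

$$\chi(x):=\limsup_{X\ni x'\to x}\frac{(\Phi(x)-\Phi(x'))_+}{\|(x',y(x'))-(x,y(x))\|}\le\epsilon .$$

Every local solution of (1.1) has $\chi=0$. Using $\|x'-x\|$ as the denominator gives a stricter notion, to which our lower bound also applies.

**Definition 3.2** *(Algorithm).* An evaluation at $(x,y)$ returns the values and all existing derivatives of $f_u$, $f_l$ and $g_l$ at that point. An algorithm makes evaluations at adaptively chosen points, feasible or not, and then outputs a point $x$. It may use randomness and unlimited computation.

For Problem (2.1), one evaluation reveals the follower's entire problem at $x$. Exact follower solutions and multipliers therefore cost nothing extra.

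### 3.2 Important lemmas

The first lemma shows that a channel is rare, although $u_j$ can be decreased at every point outside it.

**Lemma 3.1** *Let $0\le j<J$ and $a\in\{1,2\}$.*

1. *Everywhere, $\|\nabla q_{j,a}\|\le e^j$ and $\|\nabla^2q_{j,a}\|\le e^{2j}$.*
2. *If $u_j(x)\ge4$, then $\|\nabla q_{j,a}(x)\|\ge e^j/(4LN)$.*
3. *If $x$ is fixed and $\xi_j$ is uniform on $[0,N]^d$, then $\Pr[u_j(x)\le7]\le2(56/N)^{d/2}$.*

**Proof.** The gradient has $d$ possibly nonzero entries, of the form $e^j\varphi_a'/(L\sqrt d)$. The Hessian is diagonal, with entries $e^{2j}\varphi_a''/L^2$ or zero. This gives statement 1.

Let $I_1=[0,1]$ and $I_2=[2,3]$, taken modulo $N$. By (2.2), we have $|\varphi_a'|\ge1/N$ outside $I_a$, and $\varphi_{3-a}\le3$ on $I_a$. Let $\theta$ be the fraction of the phases that lie outside $I_a$. If $u_j(x)\ge4$, then
$$4\le q_{j,3-a}(x)\le3+16\theta .$$
Thus $\theta\ge1/16$, and $\|\nabla q_{j,a}(x)\|\ge e^j\sqrt\theta/(LN)$ gives statement 2.

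In statement 3 the phases are independent and uniform modulo $N$. If $q_{j,a}(x)\le7$, then $\varphi_a<14$ at no fewer than half of them. Each phase has this property with probability at most $14/N$. The probability that $q_{j,a}(x)\le7$ is therefore at most $2^d(14/N)^{d/2}=(56/N)^{d/2}$. Summing over $a$ finishes the proof. ∎

The next lemma shows that joining two levels creates no stationary point. Subscripts on $h$ denote partial derivatives.

**Lemma 3.2** *The function $h$ is nondecreasing in $u$ and in $v$, satisfies $|h|\le1$, and equals $1$ when $u,v\ge6$. There is an absolute constant $c_0>0$ such that, at every point of its domain, at least one of the following holds:*

$$\text{(i) }|h-h_\tau|\ge c_0;\qquad\text{(ii) }u>4\text{ and }h_u\ge c_0;\qquad\text{(iii) }v>4\text{ and }h_v\ge c_0 .$$

**Proof.** From (2.4),
$$h_u=(1-s)\Big[p'(u)\Big(2-\frac{sv}{30}\Big)+\frac{s(1-p(v))}{30}\Big]\ge0 .$$
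Exchanging $(u,s)$ with $(v,1-s)$ gives the formula for $h_v$, so $h_v\ge0$. Also $h(\tau,0,0)=-1$, and $h=1$ for $u,v\ge6$. Hence $|h|\le1$.

By compactness, it remains to show that the continuous function
$$|h-h_\tau|+(u-4)_+h_u+(v-4)_+h_v$$
has no zero.

If $\tau=0$, then $h-h_\tau=2p(u)-1$. This vanishes only at a point $u\in(5,6)$, and there $h_u>0$. The case $\tau=1$ is symmetric. For $0<\tau<1$ we have $0<s<1$, and there are four cases.

- If $u\in(5,6)$, then $h_u>0$. If $v\in(5,6)$, then $h_v>0$.
- If $u\ge6$ and $v\le5$, then $h_u=s(1-s)/30>0$. Symmetrically, if $v\ge6$ and $u\le5$, then $h_v>0$.
- If $u,v\ge6$, then $h-h_\tau=1$.
- If $u,v\le5$, then $h=-1+s(1-s)(u+v)/30$, so $h-h_\tau\le-1+\frac13(\frac14+2)<0$. ∎

**Lemma 3.3** *Let $W=\min_{a,b}W_{ab}$. In the example, for every $x\in X$,*

$$y(x)=(t^2W,\ tW),\qquad\Phi(x)=tW=\min_{a,b}\,tW_{ab}.\tag{3.1}$$

*The map $y(\cdot)$ is Lipschitz on $X$ with an absolute constant. Assumptions A₁–A₃ hold with $R=3$ and an absolute constant $M$.*

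**Proof.** At the point (3.1), the follower's first constraint is active. The other constraints have slacks $2t^2(W_{ab}-W)\ge0$. Choose a pair $(a,b)$ with $W_{ab}=W$. Give the first constraint and the constraint of this pair the multipliers
$$\lambda_0=\tfrac12(2-t^2W+W),\qquad\lambda_{ab}=\tfrac12(2-t^2W-W),$$
and give the others multiplier zero. These numbers are nonnegative because $|t|,|W|\le1$. They satisfy

$$y_1-2+\lambda_0+\sum_{a,b}\lambda_{ab}=0,\qquad y_2+t\Big(\sum_{a,b}\lambda_{ab}-\lambda_0\Big)=0.\tag{3.2}$$

Thus the follower's KKT conditions hold, which proves the formula for $y(x)$. The last equality in (3.1) holds for $t<0$ too, since the four functions $W_{ab}$ coincide there.

For $e^{-j-1}\le t\le e^{-j}$, Lemma 3.1 and the chain rule give
$$\|\nabla W_{ab}\|\le C/t,\qquad\|\nabla^2W_{ab}\|\le C/t^2 .$$
For $t\le e^{-J}$ these derivatives vanish. On $X$, therefore, $tW_{ab}$ has a bounded gradient, and $t^2W_{ab}$ has a bounded gradient and Hessian. All these bounds are absolute. This proves the Lipschitz property and A₃.

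Assumption A₁ is clear, and A₂ holds with $\hat y=(-3,0)$. ∎

We can now locate the stationary points of the example.

**Lemma 3.4** *There is an absolute constant $c_1>0$ such that every $x\in X$ with $\chi(x)<c_1/N$ satisfies $t=1$ and $u_0(x)<6$.*

**Proof.** Since $y(\cdot)$ is Lipschitz, it suffices to find, at every other point, a feasible unit direction in $x$ along which $\Phi$ decreases at rate at least $c/N$.

If $-1\le t<e^{-J}$, then $\Phi=-t$ nearby, and we increase $t$.

Otherwise, choose $j\in\{0,\dots,J-1\}$ with $e^{-j-1}\le t\le e^{-j}$. The levels $j$ and $j+1$ have different parity. Hence one pair $(a,b)$ satisfies both $q_j^{ab}(x)=u_j(x)$ and $q_{j+1}^{ab}(x)=u_{j+1}(x)$. The smooth function $F=tW_{ab}$ satisfies $F\ge\Phi$ on $X$, and the monotonicity of $h$ gives $F(x)=\Phi(x)$.

The gradient of $F$ consists of the three blocks
$$h-h_\tau,\qquad t\,h_u\nabla q_j^{ab},\qquad t\,h_v\nabla q_{j+1}^{ab},$$
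which involve disjoint sets of coordinates. Since $te^j\ge1/e$, Lemmas 3.1 and 3.2 give
$$\|\nabla F(x)\|\ge\frac{c_0}{4eLN}.$$
Here case (iii) of Lemma 3.2 cannot occur when $j+1=J$, because $u_J=0$.

If $t<1$, the direction $-\nabla F(x)$ is feasible. If $t=1$ and $u_0(x)\ge6$, then $\partial_tF(x)=1$, and we decrease $t$. ∎

The example does have solutions. Indeed $\Phi\ge-1$, with equality on the nonempty set $\{t=1,\ u_0\le5\}$.

The last lemma is a standard perturbation estimate, needed only for the upper bounds.

**Lemma 3.5** *Assume A₁–A₃ and let $x\in X$. The follower has a multiplier vector $\lambda_*$ with $\|\lambda_*\|_1\le2M$. Let $\alpha,\beta\ge0$. If $y$ and $\lambda\ge0$ satisfy*

$$\|\nabla_yf_l+\nabla_yg_l\lambda\|\le\alpha,\qquad\max_jg_{l_j}\le\beta,\qquad-\lambda^Tg_l\le2M\beta\tag{3.3}$$

*at $(x,y)$, then $\|y-y(x)\|\le\alpha+2\sqrt{M\beta}$.*

**Proof.** We suppress $x$, and write $y_*=y(x)$ and $D=\|y-y_*\|$. Slater's condition provides $\lambda_*$. The bound on it follows from
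$$f_l(y_*)\le f_l(\hat y)+\lambda_*^Tg_l(\hat y)\le f_l(\hat y)-\|\lambda_*\|_1 .$$
Strong convexity of $f_l+\lambda_*^Tg_l$ gives

$$f_l(y)+2M\beta\ge f_l(y_*)+\tfrac12D^2.\tag{3.4}$$

Strong convexity of $f_l+\lambda^Tg_l$ gives
$$f_l(y_*)\ge f_l(y)-2M\beta-\alpha D+\tfrac12D^2 .$$
Adding these inequalities yields $D^2\le\alpha D+4M\beta$, which implies the claim. ∎

We use two consequences. First, applying the lemma at $x$ to the follower's solution and multiplier at $x'$ gives

$$\|y(x)-y(x')\|\le C\|x-x'\|^{1/2}\qquad\text{for }\|x-x'\|\le1.\tag{3.5}$$

Second, consider a convex program with Lipschitz data on a ball. The subgradient method reaches objective error and constraint violation at most $\beta$ in $O(\beta^{-2})$ evaluations, independently of the dimension [11, Section 3.2]. By (3.4), we can therefore compute $y(x)$ to accuracy $\alpha\le1$ with $C\alpha^{-4}$ evaluations.

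### 3.3 Complexity when the second derivatives are only bounded

The following theorem is the main result.

**Theorem 3.1** *There are absolute constants $M$ and $c>0$ with the following property. Let $n_1\ge3$ and $0<\epsilon\le c$. Consider any algorithm that makes at most*
$$(c/\epsilon)^{(n_1-2)/4}$$
*evaluations. Then there is a problem of the form (2.1), with $C^\infty$ data satisfying A₁–A₃ for this $M$ and $R=3$, on which the following holds with probability at least $5/8$: the output is at distance greater than one from every $\epsilon$-stationary point.*

**Proof.** Put
$$N=\frac{c_1}{2\epsilon},\qquad c=\frac{c_1}{2\cdot56\cdot1024},\qquad T=\big\lfloor(c/\epsilon)^{(n_1-2)/4}\big\rfloor\ge1 .$$
Then $N\ge56$. Since $d/2\ge(n_1-2)/4$, the probability bound in Lemma 3.1 satisfies

$$2(56/N)^{d/2}=2\cdot32^{-d}(\epsilon/c)^{d/2}\le\frac1{16T}.\tag{3.6}$$

Choose $J$ uniformly from $\{1,\dots,2^{T+4}\}$, and then choose the shifts $\xi_j$ independently and uniformly. By averaging over the algorithm's random choices, it suffices to show that each deterministic algorithm fails on this random problem with probability at least $5/8$. We may assume that it makes exactly $T$ evaluations. We define its behaviour arbitrarily on inconsistent answers.

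*A reference run.* Answer an evaluation with $t>e^{-J}$ as if all $W_{ab}$ were identically $1$. Answer any other evaluation as if they were identically $-1$. This run depends on $J$, but not on the shifts. We exclude two events defined in terms of it.

*First event: some evaluation has $e^{-J}\le t\le e^{-J+1}$.* Each evaluation has at most two possible answers. Hence fewer than $2^T$ evaluation points occur in all the reference runs together. Each of them lies in this interval for at most two values of $J$. The event has probability at most $2^{T+1}/2^{T+4}=1/8$.

*Second event: the run comes close to a channel.* Near a point with $t>e^{-J+1}$, formula (2.5) involves at most three levels, all with $j<J$. The event is that $u_j\le7$ for one of these levels at such an evaluation point, or that $u_0\le7$ at the output. Given $J$, all these points and levels are fixed. By Lemma 3.1 and (3.6), the event has probability at most $(3T+1)/(16T)\le1/4$.

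Suppose that neither event occurs. At an evaluation with $t<e^{-J}$, all $W_{ab}$ equal $-1$ in a neighbourhood. At an evaluation with $t>e^{-J+1}$, all relevant $q_{j,a}$ exceed $7$, so all $W_{ab}$ equal $1$ in a neighbourhood. Every reference answer is therefore correct. By induction on the evaluations, the true run coincides with the reference run.

The output then has $u_0>7$. By Lemma 3.4, every $\epsilon$-stationary point has $u_0<6$. Since $u_0$ is $1$-Lipschitz, the output is at distance greater than one from each such point. This happens with probability at least $1-\frac18-\frac14=\frac58$. ∎

Exhaustive search matches this bound up to a constant factor in the exponent.

**Theorem 3.2** *Assume A₁–A₃ and let $0<\epsilon\le1$. A deterministic algorithm finds a point within distance one of an $\epsilon$-stationary point using at most $(C/\epsilon)^{3n_1+4}$ evaluations.*

**Proof.** The function $\Psi(x)=\Phi(x)+\frac\epsilon4\|x\|$ attains its minimum over $X$ in the ball of radius $8M/\epsilon$. The part of $X$ in this ball has a $c\epsilon^2$-net with at most $(C/\epsilon^3)^{n_1}$ points. At each of them, compute $y(x)$ to accuracy $c\epsilon$, using $C\epsilon^{-4}$ evaluations.

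By (3.5), for small $c$ the net point $\tilde x$ with the best computed value satisfies $\Psi(\tilde x)\le\min_X\Psi+\epsilon/4$. Let $x_*$ minimize $\Psi(x)+\frac\epsilon4\|x-\tilde x\|$ over $X$. Then $\|x_*-\tilde x\|\le1$. Also $\Phi(x_*)-\Phi(x)\le\frac\epsilon2\|x-x_*\|$ for all $x\in X$, so $\chi(x_*)\le\epsilon$. ∎

### 3.4 Complexity when the second derivatives are equicontinuous

We now show that the smoothness in Theorem 3.1 cannot be increased. Let $\omega$ be a known nondecreasing function with $\omega(\delta)\to0$ as $\delta\downarrow0$.

**[A₄]** On $\Omega$, the Hessians of $f_l$ and of each $g_{l_j}$ have modulus of continuity $\omega$.

The proof below uses a trust-region method with a relaxed model of (1.2). Its stopping argument is the usual application of Ekeland's principle to Taylor-like models, see [4]. The subproblems are solved globally, so the result bounds evaluations only.

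**Theorem 3.3** *Assume A₁–A₄ and let $0<\epsilon\le1$. Put $\eta=c\epsilon$ with $c$ sufficiently small, and choose $0<\delta\le\eta$ with $\omega(\delta)\le\eta^2$. A deterministic algorithm finds a point within distance $\delta$ of an $\epsilon$-stationary point using one approximate follower solution and at most $C/(\epsilon\delta)$ further evaluations. The total number of evaluations is bounded independently of $n_1$.*

**Proof.** Put $\alpha=(1+2M)\eta^2\delta$ and $\beta=\eta^2\delta^2$. Choose $C_1$, depending only on $M$, with $2\alpha+2\sqrt{2M\beta}\le C_1\eta\delta$. Take $c$ so small that $\delta\le1/2$ and $C_1\eta\le1/2$.

We maintain a point $z=(x,y)$ with

$$x\in X,\qquad\|y-y(x)\|\le C_1\eta\delta.\tag{3.7}$$

An initial point with $x=0$ costs at most $C(\eta\delta)^{-4}$ evaluations.

Let $B$ be the set of points of $X\times\mathbb R^{n_2}$ within distance $\delta$ of $z$. Then $B\subset\Omega$. On $B$, the quadratic Taylor models of $f_l$ and $g_{l_j}$ at $z$ have value errors at most $\beta$ and gradient errors at most $\eta^2\delta$.

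Let $K$ be the set of points of $B$ at which these models satisfy (3.3) for some $\lambda\ge0$ with $\|\lambda\|_1\le2M$. The set $K$ is compact. It contains every feasible point of (1.1) in $B$, including $z_*=(x,y(x))$. Conversely, at each point of $K$ the true data satisfy (3.3) with $2\alpha$ and $2\beta$. By Lemma 3.5, each point of $K$ satisfies (3.7).

Minimize $\nabla f_u(z)^T(z'-z)$ over $z'\in K$. If the minimum is at most $-M\eta\delta$, move to a minimizer. This decreases $f_u$ by at least $M\eta\delta/2$, so there are at most $4/(\eta\delta)$ such steps.

Otherwise, output $x$. In that case every feasible point $z'$ of (1.1) within distance $\delta/2$ of $z_*$ belongs to $K$. For small $c$ it therefore satisfies
$$f_u(z')\ge f_u(z)-\tfrac32M\eta\delta\ge f_u(z_*)-(C_1+\tfrac32)M\eta\delta\ge f_u(z_*)-\tfrac14\epsilon\delta .$$
These feasible points form a compact set, by (3.5). A minimizer of $f_u(z')+\epsilon\|z'-z_*\|$ on this set lies within distance $\delta/4$ of $z_*$. It is thus a local minimizer of the same function on the whole feasible set, and so it is $\epsilon$-stationary. ∎

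## 4 Application

We return to the method of [6]. Let $P$ collect the constraint functions of (1.2). Assumptions S₁ and S₂ of [6] require $f_u$ and $P$ to be $C^2$. They also require $f_u$, $\nabla f_u$, $\nabla^2f_u$, $P$ and $\nabla P$ to be bounded on a convex set containing the iterates.

In the example, these bounds hold on every convex set on which $t$, $y$ and $\lambda$ are bounded, and $\nabla^2P$ is bounded there too. This follows from (3.2), the estimates in Lemma 3.3, and the first line of (2.5). The constants do not depend on $n_1$, $N$, $J$ or the shifts. Assumption S₃, which bounds the model Hessians, holds for the exact choice $\nabla^2f_u=0$.

Theorem 3.1 applies to Algorithm 2.4 of [6]. It also applies after any change of merit function, penalty update, step computation or restart strategy. In contrast, the Fritz John conditions of (1.2) can be met on the example without any evaluation.

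**Proposition 4.1** *In the example, take $x=0$, $y=0$, $\lambda_0=\lambda_{11}=1$, and all other multipliers zero. This is a KKT point and a local minimizer of (1.2). Nevertheless, $\Phi(x)=-t$ near $x=0$.*

**Proof.** The point satisfies (3.2), and all five follower constraints are active, so it is feasible. At this point, the gradient of the second equation in (3.2) equals the gradient of $f_u=y_2$. Giving that equation the multiplier $-1$, and all other constraints the multiplier zero, verifies the KKT conditions.

Near $x=0$ we have $W=-1$, so $\Phi=-t$. Every nearby feasible point of (1.2) has $y_2=-t$, and (3.2) then gives
$$t\Big(\sum_{a,b}\lambda_{ab}-\lambda_0-1\Big)=0 .$$
The second factor is close to $-1$. Hence $t=0$ and $f_u=0$ at all nearby feasible points. ∎

Spurious local minimizers of this type are known from [3]. Theorem 3.1 shows that, in the worst case, moving from one of them to the vicinity of any local solution of (1.1) takes exponentially many evaluations.

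## 5 Conclusions

Under A₁–A₃ with sufficiently large fixed constants, and for $n_1\ge3$ and small $\epsilon$, coming within distance one of an $\epsilon$-stationary point of an NBLO problem takes $(1/\epsilon)^{\Theta(n_1)}$ evaluations in the worst case. This holds already for a quadratic follower with two variables and five constraints that are linear in $y$. A convergence theory based on these bounds alone therefore cannot be strengthened to a dimension-free rate of approach to B-stationary points of the bilevel problem. Any prescribed modulus of continuity for the follower's Hessians restores a dimension-free bound.

The lower bound concerns the absence of feasible descent. It makes no claim about the weaker Clarke and Goldstein conditions. We have not determined the best constant in the exponent, or whether fewer than five follower constraints suffice.
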